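\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\phi=\varphi
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\prim}{\mathsf{prim}}
\newcommand{\cp}{\mathsf{cp}}
\newcommand{\surj}{\mathsf{surj}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\ew}{\mathsf{ew}}
\newcommand{\sew}{\mathsf{sew}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Weisfeiler--Leman Dimension of Conjunctive Queries\\ Modulo Every Integer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
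The Weisfeiler--Leman (WL) dimension of a function on graphs is the least $k$ for which the $k$-dimensional WL-algorithm determines its value. G\"obel, Goldberg and Roth (PODS 2024) considered the number of answers to a connected conjunctive query $\phi$ with at least one free variable. They proved that its WL-dimension is the semantic extension width $\sew(\phi)$. Their theorem does not say how much of this number is determined in lower dimensions.

We find the WL-dimension of the number of answers modulo $m$, for every conjunctive query and every $m\ge 0$. The case $m=0$, which is exact counting, contains their theorem. The result holds for all integer-valued linear combinations of queries. It also holds over relational structures, where WL-equivalence means equivalence in counting logic, and it has a version for bounded quantifier rank. For a connected query with a free variable, we determine exactly which differences between answer counts occur on $k$-WL-equivalent inputs. If such a query is minimal and has no symmetry that moves a free variable, then every function of its answer count that is not eventually constant has WL-dimension $\sew(\phi)$.

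The proof expands answer counts in a basis that counts asymmetric answers up to symmetry. The upper bound rests on the fact that identifying free variables along a group of symmetries cannot increase the width. The lower bound rests on an exact count of answers in Cai--F\"urer--Immerman structures over cyclic groups.
\end{abstract}

\section{Introduction}

The $k$-dimensional Weisfeiler--Leman algorithm ($k$-WL) refines a colouring of the $k$-tuples of vertices of a graph until the colouring is stable. It is a basic tool for testing isomorphism, and it bounds the expressive power of higher-order graph neural networks~\cite{Morris}. We write $G\cong_k G'$ if $k$-WL does not separate $G$ from $G'$. This relation has two well-known descriptions.
\begin{itemize}
\item[(I)] $G$ and $G'$ satisfy the same sentences of counting logic with $k+1$ variables~\cite{CFI}.
\item[(II)] Every graph of treewidth at most $k$ has as many homomorphisms to $G$ as to $G'$~\cite{Dvorak,DGR}.
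\end{itemize}
The two conditions remain equivalent for relational structures, with treewidth measured on the Gaifman graph~\cite{DJR}. We take (II) as the definition.

The \emph{WL-dimension} of a function $f$ is the least $k\geq 0$ such that $G\cong_kG'$ implies $f(G)=f(G')$.\footnote{In~\cite{GGR} dimensions start at $1$. To follow that convention, read every dimension $0$ in this paper as $1$.} Building on work of Roberson~\cite{Roberson}, Neuen~\cite{Neuen} showed that counting homomorphisms from a graph $H$ has WL-dimension $\tw(H)$. Linear combinations of homomorphism counts are treated in~\cite{Seppelt,Neuen,LB}. G\"obel, Goldberg and Roth~\cite{GGR} then allowed existential quantifiers. They proved that, over graphs, counting the answers to a connected conjunctive query with at least one free variable has WL-dimension equal to the semantic extension width of the query.

These results concern exact values, and part of a count can survive far below its WL-dimension. For example, the number of $s$-tuples of vertices with a common neighbour has WL-dimension $s$. It has the same parity as the number of non-isolated vertices, so $1$-WL determines its parity. We therefore ask: \emph{Which residues of the number of answers to a conjunctive query does $k$-WL determine, and by which amounts can this number differ on $k$-WL-equivalent inputs?}

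There is related work on modular counts. Dawar and Wilsenach~\cite{DW} prove lower bounds of this kind for the number of perfect matchings modulo odd primes. Peyerimhoff et al.~\cite{PRSSV} classify the parameterised complexity of counting homomorphisms modulo a prime. Lichter, Pago and Seppelt~\cite{LPS} and Brinke, Dawar and Pago~\cite{BDP} change the relation in (II) by counting modulo a prime or in a semiring. Here the relation $\cong_k$ keeps its full strength, and only the function to be computed is reduced.

\subsection{Conjunctive Queries and Primitive Answers}\label{sec:introcq}

We work in either of two settings. In the first, a \emph{structure} is a finite simple graph. In the second, it is a finite structure over a fixed finite relational signature with positive arities. All statements apply to both settings unless they mention graphs.

A \emph{conjunctive query} is a pair $\phi=(H,X)$, where $H$ is a structure and $X\subseteq V(H)$. The elements of $X$ are the free variables, and those of $Y=V(H)\setminus X$ are existentially quantified. An \emph{answer} in $G$ is a map $X\to V(G)$ that extends to a homomorphism $H\to G$. We write $\Ans(\phi,G)$ for the set of answers and $\ans_\phi(G)$ for its size.

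The query is \emph{minimal} if every endomorphism of $H$ that fixes $X$ pointwise is an automorphism. Every query retracts to a minimal query with the same answers, called its \emph{core}. Minimal queries are the counting minimal queries of~\cite{GGR}; see~\cite{CM,DRW}.

The width measures are those of~\cite{GGR}. Start with the Gaifman graph of $H$, and join two free variables whenever both have a neighbour in the same component of the subgraph induced by $Y$. The treewidth of the resulting graph is the \emph{extension width} $\ew(\phi)$. The \emph{semantic extension width} $\sew(\phi)$ is the extension width of the core.

\paragraph{Primitive answers.}
For a minimal query $\phi=(H,X)$, let $\Aut(\phi)$ be the group of permutations of $X$ that extend to automorphisms of $H$. It acts on answers by $a\mapsto a\circ\pi$. We call an answer \emph{primitive} if only the identity fixes it, and we define
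\[
\prim_\phi(G)=\frac{|\{a\in\Ans(\phi,G)\mid a\text{ is primitive}\}|}{|\Aut(\phi)|}.
\]
This is the number of orbits of primitive answers, so it is an integer. The definition imitates the classical count of aperiodic necklaces~\cite{MR}.

As an example over graphs, consider the $s$-star $\sigma_s=\exists y\bigwedge_{i=1}^sE(x_i,y)$, where $s\ge1$. It is minimal, $\sew(\sigma_s)=s$, and $\Aut(\sigma_s)$ is the full symmetric group. Its primitive answers are the injective ones, so $\prim_{\sigma_s}$ counts the $s$-element sets that have a common neighbour.

\subsection{Our Contributions}

By a \emph{quantum query} we mean a finite rational linear combination of functions $\ans_\phi$. Integer-valued examples include the answer counts of unions of conjunctive queries~\cite{CM}, and the numbers of subgraphs and of induced subgraphs isomorphic to a fixed graph~\cite{CDM}. Congruence modulo $0$ means equality. The maximum and the greatest common divisor of the empty set are $0$.

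\begin{theorem}\label{thm:main}
Every integer-valued quantum query $Q$ has a unique expansion as a finite sum $Q=\sum_\phi c_\phi\,\prim_\phi$ over isomorphism classes of minimal queries, and the coefficients $c_\phi$ are integers. For every integer $m\geq0$, the WL-dimension of $Q$ modulo $m$ is
\[
\max\{\sew(\phi)\mid c_\phi\not\equiv0\pmod m\}.
\]
\end{theorem}

The coefficients can be computed recursively from Equation~\eqref{eq:prim} below. For a single query, most moduli require no such computation.

\begin{corollary}\label{cor:single}
Let $\phi$ be a minimal query.
\begin{itemize}
\item[(a)] If $m\ge 0$ does not divide $|\Aut(\phi)|$, then $\ans_\phi$ modulo $m$ has WL-dimension $\sew(\phi)$.
\item[(b)] Let $p$ be a prime, and start with $\psi=\phi$. While $\Aut(\psi)$ has an element of order $p$, identify the free variables in each cycle of such an element and replace $\psi$ by the core of the result. Then $\ans_\phi$ modulo $p$ has WL-dimension $\sew(\psi)$ for the final query $\psi$. Over graphs, if an identification creates a loop, the dimension is $0$.
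\end{itemize}
\end{corollary}

Part (a) with $m=0$ is the main theorem of~\cite{GGR}, without the assumptions that the query is connected, has a free variable and is over graphs. Extensions to disconnected queries, Boolean queries and knowledge graphs are announced there without proof. For queries without quantifiers, the reduction in (b) is that of~\cite{PRSSV}.

\paragraph{Differences of answer counts.}
For connected queries with a free variable, the basis functions of width greater than $k$ can be shifted independently and by arbitrary amounts.

\begin{theorem}\label{thm:free}
Let $k\geq0$, and let $\phi_1,\dots,\phi_b$ be pairwise non-isomorphic connected minimal queries, each with at least one free variable and with $\sew(\phi_i)>k$. For all integers $n_1,\dots,n_b$ there are structures $G\cong_kG'$ such that $\prim_{\phi_i}(G)-\prim_{\phi_i}(G')=n_i$ for every $i$.
\end{theorem}

\begin{corollary}\label{cor:diff}
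Let $\phi$ be a connected minimal query with at least one free variable, and write $\ans_\phi=\sum_\psi c_\psi\,\prim_\psi$.
\begin{itemize}
\item[(a)] For every $k\geq 0$,
\[
\{\ans_\phi(G)-\ans_\phi(G')\mid G\cong_kG'\}=d_k\Z,\quad\text{where } d_k=\gcd\{c_\psi\mid\sew(\psi)>k\}.
\]
\item[(b)] If $\Aut(\phi)$ is trivial and $g$ is a function on $\mathbb N$ that is not eventually constant, then $g\circ\ans_\phi$ has WL-dimension $\sew(\phi)$.
\end{itemize}
\end{corollary}

The group $\Aut(\phi)$ is trivial whenever $\phi$ has exactly one free variable. For a connected query of this kind, deciding whether the number of answers is even, or whether it is prime, needs the same dimension as computing it.

\paragraph{Bounded quantifier rank.}
The quantifier rank in (I) is the logical counterpart of the number of refinement rounds, and our proof keeps track of it. The \emph{$\ell$-copy} $F_\ell(\phi)$ of $\phi=(H,X)$ consists of $\ell$ copies of $H$ glued along $X$~\cite{GGR}. The \emph{depth} of a rooted tree decomposition is the largest number of distinct elements in the bags on a path starting at the root.

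\begin{theorem}\label{thm:rank}
Let $Q=\sum_\phi c_\phi\,\prim_\phi$ be an integer-valued quantum query, and let $k,m\geq0$ and $r\geq1$ be integers. The following are equivalent.
\begin{itemize}
\item[(i)] The sentences of counting logic with $k+1$ variables and quantifier rank at most $r$ that hold in a structure $G$ determine $Q(G)$ modulo $m$.
\item[(ii)] Whenever $c_\phi\not\equiv0\pmod m$, every $\ell$-copy of $\phi$ has a rooted tree decomposition of width at most $k$ and depth at most $r$.
\end{itemize}
\end{theorem}

\paragraph{Stars and dominating sets.}
Counting answers to $\sigma_s$ and counting dominating sets of size $s$ both have WL-dimension $s$~\cite{GGR}. Their residues behave very differently. Let $\surj(s,j)$ be the number of surjections from an $s$-element set onto a $j$-element set.

\begin{corollary}\label{cor:stars}
Over graphs, the following hold for all $s\geq1$ and $m\geq2$.
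\begin{itemize}
\item[(a)] The WL-dimension of $\ans_{\sigma_s}$ modulo $m$ is the largest $j\leq s$ with $m\nmid\surj(s,j)$. For a prime $m=p$, this is $1+((s-1)\bmod(p-1))$.
\item[(b)] The number of dominating sets of size $s$ has WL-dimension $s$ modulo $m$. Every integer is the difference of its values on some pair of $(s-1)$-WL-equivalent graphs.
\end{itemize}
\end{corollary}

\subsection{Discussion and Outlook}

From~\cite{GGR} we take the $\ell$-copies, the interpolation argument for exact counts, and the plan of applying the Cai--F\"urer--Immerman (CFI) construction to an $\ell$-copy and cloning the colour classes of free variables. That proof uses CFI graphs over $\Z_2$ and interpolates over the rationals, so it does not control residues. Three further ingredients give us this control: the basis $\prim_\phi$, the behaviour of $\ell$-copies under group quotients (Lemma~\ref{lem:queryquotient}), and an exact count of answers over every $\Z_q$ (Lemma~\ref{lem:gadget}).

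We leave three questions open.
\begin{itemize}
\item[(A)] Our relational results use the treewidth of the Gaifman graph. What is the classification for the algorithm of Aivasiliotis et al.~\cite{RCR}, which corresponds to generalised hypertree width?
\item[(B)] Theorem~\ref{thm:free} prescribes differences, but not the values themselves. What is the WL-dimension of having at least $n$ answers, for fixed $n\geq2$?
\item[(C)] Which residues are determined by homomorphism counts from planar graphs? Lemma~\ref{lem:graphquotient} fails for that class, since the Petersen graph is the antipodal quotient of the dodecahedron.
\end{itemize}

\subsection{Organisation of the Paper}
Section~\ref{sec:prelim} collects the tools, including the CFI construction, which both bounds use. Section~\ref{sec:upper} contains the upper bound and Section~\ref{sec:lower} the lower bound. The results stated above are deduced in Section~\ref{sec:main}.

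\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. A graph is viewed as a structure with one symmetric irreflexive relation. The \emph{Gaifman graph} of a structure joins two distinct elements if they occur in a common tuple. Adjacency, neighbourhoods $N(v)$, components and tree decompositions always refer to this graph. The empty structure is allowed and has treewidth $0$.

An \emph{$H$-coloured structure} is a structure $G$ together with a homomorphism $c\colon G\to H$. For $\tau\in\Hom(K,H)$ we put
\[
\Hom_\tau(K,G)=\{h\in\Hom(K,G)\mid c\circ h=\tau\}.
\]
These sets partition $\Hom(K,G)$.

\subsection{Conjunctive Queries}

An isomorphism of queries is an isomorphism of their structures that maps the free variables onto the free variables. For $\psi=(H',X')$ and $\phi=(H,X)$, write $\psi\succeq\phi$ if there is a homomorphism $h\colon H'\to H$ with $X\subseteq h(X')$. This relation is reflexive and transitive, and it implies $|X'|\geq|X|$. The next lemma is standard~\cite{CM,DRW}. It shows in particular that cores are unique up to isomorphism.

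\begin{lemma}\label{lem:minimal}
If $(H,X)$ is minimal, then every endomorphism of $H$ that permutes $X$ is an automorphism. The relation $\succeq$ is a partial order on the isomorphism classes of minimal queries.
\end{lemma}
\begin{proof}
Some positive power of the endomorphism fixes $X$ pointwise and is therefore an automorphism. This gives the first claim. Now let $h$ and $h'$ witness $\psi\succeq\phi$ and $\phi\succeq\psi$, where both queries are minimal. The queries have equally many free variables, so $h$ and $h'$ restrict to bijections between the sets of free variables. By the first claim, $h\circ h'$ and $h'\circ h$ are automorphisms. Hence $h$ is an isomorphism of queries.
\end{proof}

Let $\phi$ be minimal and let $B$ be a subgroup of $\Aut(\phi)$. The query $\phi/B$ is obtained by identifying the free variables in each orbit of $B$. Quantified variables are not identified. The answers to $\phi/B$ correspond to the answers to $\phi$ that are fixed by $B$. Inclusion--exclusion therefore gives
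\begin{equation}\label{eq:prim}
|\Aut(\phi)|\cdot\prim_\phi=\ans_\phi+\sum_{\emptyset\neq P\subseteq\Aut(\phi)\setminus\{\mathrm{id}\}}(-1)^{|P|}\,\ans_{\phi/\langle P\rangle}.
\end{equation}
Over graphs, an identification may create a loop. Such a quotient has no answers, and we omit its term. Every quotient in the sum has fewer free variables than $\phi$ and satisfies $\phi\succeq\phi/\langle P\rangle$.

\subsection{Width, Depth and WL-Equivalence}

For $k\geq0$ and $r\in\{1,2,\dots\}\cup\{\infty\}$, let $\T_{k,r}$ be the class of structures with a rooted tree decomposition of width at most $k$ and depth at most $r$. Membership depends only on the Gaifman graph. It is preserved by taking subgraphs and disjoint unions.

Write $G\cong_{k,r}G'$ if $|\Hom(K,G)|=|\Hom(K,G')|$ for all $K\in\T_{k,r}$. Thus $\cong_{k,\infty}$ is $\cong_k$. For finite $r$, the relation $\cong_{k,r}$ is equivalence in counting logic with $k+1$ variables and quantifier rank at most $r$~\cite{DJR,FSS}. It suffices to check connected $K$, so these relations are preserved by disjoint unions.

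\emph{Until the end of Section~\ref{sec:lower} we fix $k$ and $r$ and put $\T=\T_{k,r}$.} A function is \emph{invariant} if it takes equal values on $G$ and $G'$ whenever $G\cong_{k,r}G'$.

For $\ell\geq1$, the $\ell$-copy $F_\ell(\phi)$ has universe $X\cup(Y\times[\ell])$. Its tuples are the images of the tuples of $H$ under the maps $\iota_j$, $j\in[\ell]$, where $\iota_j(x)=x$ for $x\in X$ and $\iota_j(y)=(y,j)$ for $y\in Y$. Forgetting the index $j$ gives a homomorphism $\gamma\colon F_\ell(\phi)\to H$.

\begin{definition}
A query $\phi$ is \emph{narrow} if $F_\ell(\phi)\in\T$ for every $\ell\geq1$. Otherwise it is \emph{wide}.
\end{definition}

Forming the $\ell$-copy commutes with forming the Gaifman graph. The following result therefore applies in both settings.

\begin{lemma}[{\cite[Corollary 18]{GGR}}]\label{lem:ew}
Every query $\phi$ satisfies $\ew(\phi)=\max_{\ell\geq1}\tw(F_\ell(\phi))$.
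\end{lemma}

In particular, when $r=\infty$, a minimal query $\phi$ is narrow if and only if $\sew(\phi)\leq k$.

\subsection{CFI Structures over Cyclic Groups}

Let $q\geq2$. A \emph{flow} on a loopless multigraph assigns an element of $\Z_q$ to each oriented edge, with opposite values on the two orientations of an edge. Its \emph{divergence} at $v$ is the sum of the values on the edges leaving $v$. We write $\mathbf 1_v$ for the indicator function of $v$. Sending one unit along a path from $u$ to $v$ gives a flow with divergence $\mathbf 1_u-\mathbf 1_v$.

\begin{observation}\label{obs:flows}
Let $(V,E)$ be a connected loopless multigraph and let $d\colon V\to\Z_q$. The number of flows with divergence $d$ is $q^{|E|-|V|+1}$ if $\sum_vd(v)=0$, and is $0$ otherwise.
\end{observation}
\begin{proof}
The divergences of a flow sum to zero. If $\sum_vd(v)=0$, choose arbitrary values outside a spanning tree. Removing leaves one at a time shows that there is exactly one completion.
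\end{proof}

For graphs, the next construction is that of Lichter, Pago and Seppelt~\cite[Definition 4]{LPS}. It generalises the version of the CFI graphs~\cite{CFI} used in~\cite{Roberson,GGR}.

\begin{definition}
Let $F$ be a connected structure, fix $w\in V(F)$, and let $\theta\in\{0,1\}$. The elements of $\chi_\theta(F)$ are the pairs $(v,f)$ with $v\in V(F)$, $f\colon N(v)\to\Z_q$ and
\[
\sum_{u\in N(v)}f(u)=\theta\cdot\mathbf 1_w(v).
\]
Two elements $(v,f)$ and $(v',f')$ are \emph{compatible} if they are equal, or if $v$ and $v'$ are adjacent and $f(v')+f'(v)=0$. A tuple belongs to a relation of $\chi_\theta(F)$ if its entries are pairwise compatible and their first components form a tuple of that relation in $F$. We colour $\chi_\theta(F)$ by the first component.
\end{definition}

If $F$ is a graph, then so is $\chi_\theta(F)$. To compare $\chi_0(F)$ with $\chi_1(F)$ we use the following game on the Gaifman graph of $F$. There are $k+1$ cops, initially outside the graph, and a visible robber, who chooses a starting vertex. In each round one cop is lifted and its destination is announced. The robber then moves along a possibly trivial path that avoids the other cops. He is caught if the cop lands on his new position.

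\begin{theorem}[Adler and Fluck~\cite{AF}, building on~\cite{ST,FSS}]\label{thm:game}
For finite $r$, the cops can guarantee a capture on $F$ within $r$ rounds if and only if $F\in\T_{k,r}$.
\end{theorem}

The proof of the next lemma uses the familiar idea of letting the twist follow the robber~\cite{DR,Neuen}, together with the linear systems of~\cite{Roberson,LPS}.

\begin{lemma}\label{lem:lift}
Let $F\notin\T$ be connected, let $K\in\T$, and let $\tau\in\Hom(K,F)$. For every $q\geq2$ and every choice of $w$,
\[
|\Hom_\tau(K,\chi_0(F))|=|\Hom_\tau(K,\chi_1(F))|>0.
\]
\end{lemma}
\begin{proof}
An element of $\Hom_\tau(K,\chi_\theta(F))$ has the form $u\mapsto(\tau(u),f_u)$. The conditions on the values of the $f_u$ are linear equations over $\Z_q$. The system for $\theta=0$ is the homogeneous version of the system for $\theta=1$. It therefore suffices to find one solution for $\theta=1$.

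Take a rooted tree decomposition of $K$, with bags $B_t$, that witnesses $K\in\T$. Choose a finite $r'$ with $1\le r'\leq r$ that bounds its depth. Since $F\notin\T_{k,r'}$, Theorem~\ref{thm:game} gives the robber a strategy to survive $r'$ rounds. By inserting nodes, we may assume that the root bag is empty and that each other bag differs from its parent bag in at most one element.

Working down from the root, we assign to each node $t$ a partial play consistent with this strategy, and a flow $\xi_t$ on $F$. At the end of the play, all of $\tau(B_t)$ will be occupied by cops, no two cops will share a vertex, and the robber will be at an unoccupied vertex $v_t$. The flow will have divergence $\mathbf 1_w-\mathbf 1_{v_t}$.

At the root, $v_t$ is the robber's starting vertex, and $\xi_t$ sends one unit along a path from $w$ to $v_t$. Let $t'$ be a child of $t$. If all of $\tau(B_{t'})$ is already occupied, keep the play and the flow. Otherwise $B_{t'}=B_t\cup\{u\}$ for a new element $u$. Then $|B_t|\leq k$, so some cop is not on $\tau(B_t)$. Move this cop to $\tau(u)$. The robber escapes along a path from $v_t$ to a vertex $v_{t'}$, and this path avoids $\tau(B_t)$. Obtain $\xi_{t'}$ from $\xi_t$ by sending one more unit along this path. Each round introduces a new element of $K$ on the path from the root, so no play has more than $r'$ rounds.

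For $u\in V(K)$, choose $t$ with $u\in B_t$ and put
\[
h(u)=\bigl(\tau(u),\,\xi_t(\tau(u),\cdot)\bigr).
\]
This is an element of $\chi_1(F)$ because $\tau(u)\neq v_t$. Passing from $t$ to a child does not change the flow on edges incident with $\tau(B_t)$. The bags containing $u$ form a subtree, so $h(u)$ does not depend on the choice of $t$. Finally, each tuple of $K$ lies in one bag. The images of its entries come from a single flow and are therefore pairwise compatible. Hence $h\in\Hom_\tau(K,\chi_1(F))$.
\end{proof}

\section{Upper Bound on the WL-Dimension}\label{sec:upper}

In this section we prove the following.

\begin{theorem}\label{thm:upper}
If $\phi$ is minimal and narrow, then $\prim_\phi$ is invariant.
\end{theorem}

We first recall the interpolation argument of~\cite[Lemma 22]{GGR}.

\begin{lemma}\label{lem:interpolation}
If $\psi$ is narrow, then $\ans_\psi$ is invariant.
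\end{lemma}
\begin{proof}
For $i\geq1$, let $n_i(G)$ be the number of answers in $G$ with exactly $i$ extensions to a homomorphism. Then $|\Hom(F_\ell(\psi),G)|=\sum_in_i(G)\,i^\ell$. If $G\cong_{k,r}G'$, the finite sum $\sum_i(n_i(G)-n_i(G'))\,i^\ell$ vanishes for all $\ell\geq1$. This is a Vandermonde system, so $n_i(G)=n_i(G')$ for all $i$. Now sum over $i$.
\end{proof}

In view of~\eqref{eq:prim}, it remains to show that the quotients of a narrow query are narrow. Arbitrary identifications can increase treewidth, but identifications along a group action cannot. If a finite group $B$ acts on a graph $L$ by automorphisms, let $L/B$ be the graph on the orbits in which two distinct orbits are adjacent if they have adjacent representatives.

\begin{lemma}\label{lem:graphquotient}
If $L\in\T$, then $L/B\in\T$.
\end{lemma}
\begin{proof}
We work over graphs. Suppose that $L/B\notin\T$, and choose a component $F\notin\T$ of $L/B$. Let $K$ be the subgraph of $L$ formed by the vertices whose orbits lie in $F$ and by those edges between them that join different orbits. Then $K\in\T$, the group $B$ acts on $K$, and the orbit map $\tau\colon K\to F$ is a homomorphism.

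Choose a prime $q$ that does not divide $|B|$. By Lemma~\ref{lem:lift}, there is a homomorphism $u\mapsto(\tau(u),f_u)$ from $K$ to $\chi_1(F)$. For $v\in V(F)$, take any $u$ in the orbit $v$ and define
\[
\bar f_v=|B|^{-1}\sum_{\beta\in B}f_{\beta u}.
\]
This does not depend on $u$, and the values of $\bar f_v$ sum to $\mathbf 1_w(v)$. For an edge $\{v,v'\}$ of $F$, choose adjacent representatives $u$ and $u'$. Then $f_{\beta u}(v')+f_{\beta u'}(v)=0$ for every $\beta$, so $\bar f_v(v')+\bar f_{v'}(v)=0$. The functions $\bar f_v$ thus form a flow with divergence $\mathbf 1_w$, contrary to Observation~\ref{obs:flows}.
\end{proof}

The query $\phi/B$ is not defined as a group quotient of $H$, since its quantified variables stay distinct. Its $\ell$-copies, however, are group quotients of larger copies of $\phi$.

\begin{lemma}\label{lem:queryquotient}
Let $\phi=(H,X)$ be minimal and narrow, and let $B$ be a subgroup of $\Aut(\phi)$. Over graphs, assume that $\phi/B$ has no loop. Then $\phi/B$ is narrow.
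\end{lemma}
\begin{proof}
Let $\tilde B$ be the group of automorphisms of $H$ that restrict on $X$ to an element of $B$. Fix $\ell$, and let $L$ be the Gaifman graph of $F_{\ell|\tilde B|}(\phi)$, so $L\in\T$. Index the copies of $H$ by $\tilde B\times[\ell]$. The group $\tilde B$ acts on $L$ by automorphisms via
\[
\beta\cdot x=\beta(x),\qquad\beta\cdot(y,\alpha,j)=(\beta(y),\beta\alpha,j).
\]
Map each $x\in X$ to its $B$-orbit and each $(y,\alpha,j)$ to $(\alpha^{-1}(y),j)$. This is a surjection onto the universe of $F_\ell(\phi/B)$, and its fibres are exactly the $\tilde B$-orbits. On the copy of $H$ with index $(\alpha,j)$, it applies $\alpha^{-1}$ and then the quotient map. So it sends the tuples of that copy onto the tuples of the $j$-th copy in $F_\ell(\phi/B)$. The Gaifman graph of $F_\ell(\phi/B)$ is therefore isomorphic to $L/\tilde B$, which lies in $\T$ by Lemma~\ref{lem:graphquotient}.
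\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:queryquotient} and~\ref{lem:interpolation}, every term on the right of~\eqref{eq:prim} is invariant.
\end{proof}

\section{Lower Bound on the WL-Dimension}\label{sec:lower}

A \emph{test} is a linear functional $T$ on rational-valued functions of structures that has the form
\[
T(f)=\sum_{i}\lambda_i\bigl(f(G_i)-f(G_i')\bigr),
\]
where the sum is finite, $\lambda_i\in\Z$, and $G_i\cong_{k,r}G'_i$ for all $i$. Integer combinations of tests are tests, and every test vanishes on invariant functions. In this section we prove the following.

\begin{theorem}\label{thm:lower}
Let $\Phi$ be a finite set of pairwise non-isomorphic wide minimal queries, and let $(n_\phi)_{\phi\in\Phi}$ be integers. There is a test $T$ with $T(\prim_\phi)=n_\phi$ for all $\phi\in\Phi$.
\end{theorem}

\subsection{Reduction to the Colourful Case}

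Fix a minimal query $\phi=(H,X)$, and let $G$ be an $H$-coloured structure with colouring $c$. A \emph{colourful answer} is the restriction to $X$ of a homomorphism $h\colon H\to G$ with $c\circ h=\mathrm{id}$. Let $\cp_\phi(G)$ be the number of colourful answers.

For $S\subseteq X$, let $G^S$ be obtained by doubling the elements whose colour lies in $S$. Its universe is $(V(G)\times\{0\})\cup(c^{-1}(S)\times\{1\})$, and a tuple belongs to a relation exactly when its projection to $G$ does. For a function $f$ on structures, define
\[
\Delta_\phi(f,G)=\sum_{S\subseteq X}(-1)^{|X\setminus S|}f(G^S).
\]
This finite difference replaces the polynomial interpolation in~\cite{GGR}. It involves no division.

\begin{lemma}\label{lem:difference}
We have $\Delta_\phi(\prim_\phi,G)=\cp_\phi(G)$. If $\psi$ is minimal and $\psi\not\succeq\phi$, then $\Delta_\phi(\prim_\psi,G)=0$.
\end{lemma}
\begin{proof}
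Let $\psi=(H',X')$ be any query. A map $X'\to V(G^S)$ is an answer if and only if its projection is an answer in $G$. Indeed, homomorphisms to $G^S$ project to homomorphisms, and every lift of a homomorphism to $G$ is a homomorphism to $G^S$. For $a\in\Ans(\psi,G)$ and $x\in X$, let $n_x(a)$ be the number of $x'\in X'$ with $c(a(x'))=x$. Then $a$ has $\prod_{x\in S}2^{n_x(a)}$ lifts to $G^S$. Consequently,
\begin{equation}\label{eq:difference}
\Delta_\phi(\ans_\psi,G)=\sum_{a\in\Ans(\psi,G)}\ \prod_{x\in X}\bigl(2^{n_x(a)}-1\bigr).
\end{equation}
If the term for $a$ is non-zero and $h$ is a homomorphism extending $a$, then $c\circ h$ witnesses $\psi\succeq\phi$. So~\eqref{eq:difference} vanishes unless $\psi\succeq\phi$.

Suppose that $\psi$ is minimal and $\psi\not\succeq\phi$. By transitivity, no quotient $\psi/B$ satisfies $\psi/B\succeq\phi$. Equation~\eqref{eq:prim} now gives the second claim.

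For the first claim, take $\psi=\phi$. The quotients in~\eqref{eq:prim} have fewer than $|X|$ free variables, so they contribute nothing. Thus
\[
|\Aut(\phi)|\cdot\Delta_\phi(\prim_\phi,G)=\Delta_\phi(\ans_\phi,G).
\]
By~\eqref{eq:difference}, the right side counts the answers $a$ for which $\pi=c\circ a$ is a permutation of $X$. Let $h$ be a homomorphism extending such an answer. By Lemma~\ref{lem:minimal}, $\alpha=c\circ h$ is an automorphism of $H$. Hence $\pi\in\Aut(\phi)$, and $h\circ\alpha^{-1}$ shows that $a\circ\pi^{-1}$ is colourful. Conversely, a colourful answer $a'$ and a permutation $\pi\in\Aut(\phi)$ give an answer $a'\circ\pi$ with $c\circ a'\circ\pi=\pi$. The right side is therefore $|\Aut(\phi)|\cdot\cp_\phi(G)$.
\end{proof}

Call two $H$-coloured structures $G_0$ and $G_1$ \emph{colour-equivalent} if $|\Hom_\tau(K,G_0)|=|\Hom_\tau(K,G_1)|$ for all $K\in\T$ and all $\tau\in\Hom(K,H)$.

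\begin{observation}\label{obs:cloning}
If $G_0$ and $G_1$ are colour-equivalent, then $G_0^S\cong_{k,r}G_1^S$ for all $S\subseteq X$.
\end{observation}
\begin{proof}
Counting lifts gives $|\Hom(K,G^S)|=\sum_{\tau\in\Hom(K,H)}2^{|\tau^{-1}(S)|}\,|\Hom_\tau(K,G)|$.
\end{proof}

\subsection{Colourful Answers in CFI Structures}

For connected queries over graphs and $q=2$, G\"obel, Goldberg and Roth show that the two CFI graphs of an odd $\ell$-copy have different numbers of colourful answers. We compute the difference for every $q$. Conditions (E1) and (E2) below are the analogues over $\Z_q$ of their extendability conditions.

\begin{lemma}\label{lem:gadget}
Let $\phi=(H,X)$ be wide and let $q\geq2$. There are colour-equivalent $H$-coloured structures $G_0$ and $G_1$ and an integer $\rho\geq0$ such that $\cp_\phi(G_0)-\cp_\phi(G_1)=q^\rho$.
\end{lemma}
\begin{proof}
Minimality is needed neither to define $\cp_\phi$ nor in this proof.

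\medskip\noindent\textbf{Case 1: $H$ is connected and $X=\emptyset$.}
The $\ell$-copies are disjoint unions of copies of $H$, so $H\notin\T$. Put $G_\theta=\chi_\theta(H)$. These structures are colour-equivalent by Lemma~\ref{lem:lift}. A homomorphism $h\colon H\to G_\theta$ with $c\circ h=\mathrm{id}$ is the same as a flow on $H$ with divergence $\theta\mathbf 1_w$. Such a flow exists only for $\theta=0$. Hence $\cp_\phi(G_0)=1$ and $\cp_\phi(G_1)=0$.

\medskip\noindent\textbf{Case 2: $H$ is connected and $X\neq\emptyset$.}
Each $\ell$-copy is connected and is contained in the next one. We can therefore choose an odd $\ell$ with $F=F_\ell(\phi)\notin\T$. Choose $w\in X$, put $G_\theta=\chi_\theta(F)$, and give $(v,f)$ the colour $\gamma(v)$. Each set $\Hom_\tau(K,G_\theta)$ is the disjoint union of the sets $\Hom_{\tau'}(K,\chi_\theta(F))$ with $\gamma\circ\tau'=\tau$. So $G_0$ and $G_1$ are colour-equivalent by Lemma~\ref{lem:lift}.

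Let $C_1,\dots,C_b$ be the components of the subgraph of the Gaifman graph of $H$ induced by $Y$, where possibly $b=0$. Let $C_i^j$ be the $j$-th copy of $C_i$ in $F$. Consider an assignment $a\colon x\mapsto(x,f_x)$ from $X$ to $V(G_\theta)$, and define a $b\times\ell$ matrix over $\Z_q$ by
\[
M_{ij}=\sum_{x\in X}\ \sum_{v\in N(x)\cap C_i^j}f_x(v).
\]
We claim that $a$ is a colourful answer if and only if the following hold.
\begin{itemize}
\item[(E1)] $f_x(x')+f_{x'}(x)=0$ for all adjacent $x,x'\in X$.
\item[(E2)] Every row of $M$ contains a zero.
\end{itemize}
A colour-preserving homomorphism extending $a$ must place each $C_i$ over a single copy $C_i^j$, because $C_i$ is connected. Conversely, choose one copy for each $i$. The quantified entries of a tuple of $H$ lie in one component, so this choice defines a homomorphism $H\to F$. A lift of it to $G_\theta$ is a homomorphism exactly when adjacent variables receive compatible elements.

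Within $X$, compatibility is (E1). For $v$ in the chosen copy $C_i^j$, we have $N(v)\subseteq X\cup C_i^j$, and compatibility forces $f_v(x)=-f_x(v)$ for $x\in N(v)\cap X$. The remaining values must form a flow on $C_i^j$. Since the values of $f_v$ must sum to zero, this flow must have divergence $\sum_{x\in N(v)\cap X}f_x(v)$ at each $v$. By Observation~\ref{obs:flows}, such a flow exists if and only if $M_{ij}=0$. The choices for different $i$ are independent, which proves the claim.

To count these assignments, contract each $C_i^j$ in the Gaifman graph of $F$ to a vertex $z_{ij}$, deleting its internal edges and keeping parallel edges. The result is a connected loopless multigraph $\bar F$ in which every edge meets $X$. Assignments satisfying (E1) correspond bijectively to flows on $\bar F$ whose divergence on $X$ is $\theta\mathbf 1_w$. The divergence of this flow at $z_{ij}$ is $-M_{ij}$. Put $\rho=|E(\bar F)|-|V(\bar F)|+1$. By Observation~\ref{obs:flows}, a given matrix $M$ arises from exactly $q^\rho$ such assignments if its entries sum to $\theta$, and from none otherwise. Hence
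\[
\cp_\phi(G_\theta)=q^\rho N_\theta,
\]
where $N_t$, for $t\in\Z_q$, is the number of $b\times\ell$ matrices over $\Z_q$ with total sum $t$ and a zero in every row.

It remains to show that $N_0-N_1=1$. In the ring $\Z[z]/(z^q-1)$, let $U=1+z+\dots+z^{q-1}$. Counted by their sums, all rows have generating function $U^\ell$, and the rows without a zero have generating function $(U-1)^\ell$. Therefore
\[
\sum_{t\in\Z_q}N_tz^t=\bigl(U^\ell-(U-1)^\ell\bigr)^b.
\]
Since $\ell$ is odd, the right side is congruent to $1$ modulo $U$. Since $zU=U$, the ideal generated by $U$ consists of the integer multiples of $U$. So the right side is $1+\lambda U$ for an integer $\lambda$. This gives $N_0=\lambda+1$ and $N_1=\lambda$.

\medskip\noindent\textbf{Case 3: $H$ is disconnected.}
As $\T$ is closed under disjoint unions, some component $H^*$ of $H$ gives a wide query $(H^*,X\cap V(H^*))$. Apply Case~1 or~2 to it. Add the other components of $H$ to both resulting structures, coloured by the identity. A colour-preserving homomorphism is the identity on those components, so the numbers of colourful answers do not change. Colour-equivalence is also preserved: $|\Hom_\tau(K,\cdot)|$ is a product over the components of $K$, and $\tau$ maps each of them into one component of $H$.
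\end{proof}

\subsection{Proving the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi\in\Phi$ and $q\in\{2,3\}$. Take $G_0$ and $G_1$ from Lemma~\ref{lem:gadget}, and put
\[
T_{\phi,q}(f)=\Delta_\phi(f,G_0)-\Delta_\phi(f,G_1).
\]
This is a test by Observation~\ref{obs:cloning}. By Lemma~\ref{lem:difference}, its value on $\prim_\phi$ is a power of $q$, and it vanishes on $\prim_\psi$ whenever $\psi\not\succeq\phi$. A power of $2$ and a power of $3$ are coprime. So some integer combination $T_\phi$ of $T_{\phi,2}$ and $T_{\phi,3}$ satisfies
\[
T_\phi(\prim_\phi)=1,\qquad T_\phi(\prim_\psi)=0\quad\text{if }\psi\not\succeq\phi.
\]
Order $\Phi$ by a linear extension of $\succeq$, using Lemma~\ref{lem:minimal}. The matrix $(T_\phi(\prim_\psi))_{\phi,\psi\in\Phi}$ is then triangular with ones on the diagonal. Its entries are integers, because each $\prim_\psi$ is integer-valued. It is therefore invertible over $\Z$, and an integer combination of the $T_\phi$ takes the prescribed values.
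\end{proof}

\section{Main Result and Consequences}\label{sec:main}

We first establish the expansion in Theorem~\ref{thm:main}. The triangularity argument is of a standard type; compare~\cite{BCDI} for induced subgraph counts.

\begin{lemma}\label{lem:basis}
Every quantum query $Q$ has a unique finite expansion $Q=\sum_\phi c_\phi\,\prim_\phi$ with rational coefficients, indexed by the isomorphism classes of minimal queries. If $Q$ is integer-valued, the coefficients are integers. If $Q=\ans_\phi$ with $\phi$ minimal, then $c_\phi=|\Aut(\phi)|$.
\end{lemma}
\begin{proof}
Replacing a query by its core does not change its answers. For minimal $\phi$, solve~\eqref{eq:prim} for $\ans_\phi$ and use induction on the number of free variables. This writes $\ans_\phi$ as $|\Aut(\phi)|\cdot\prim_\phi$ plus a combination of functions $\prim_\psi$ in which each $\psi$ has fewer free variables. So expansions exist, and the last claim will follow from uniqueness.

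Let $Q=\sum_{\psi\in\Phi}c_\psi\,\prim_\psi$, where $\Phi$ is a finite set of pairwise non-isomorphic minimal queries. For $\phi=(H,X)\in\Phi$, colour $H$ by the identity and put $D_\phi(f)=\Delta_\phi(f,H)$. We have $\cp_\phi(H)=1$. By Lemmas~\ref{lem:minimal} and~\ref{lem:difference}, the integer matrix $A=(D_\phi(\prim_\psi))_{\phi,\psi\in\Phi}$ is triangular in a suitable order, with ones on the diagonal. Thus
\[
(c_\psi)_{\psi\in\Phi}=A^{-1}\,(D_\phi(Q))_{\phi\in\Phi},
\]
and $A^{-1}$ is an integer matrix. Each $D_\phi(Q)$ is an integer combination of values of $Q$. So the coefficients are integers when $Q$ is integer-valued. They vanish when $Q=0$, which proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rank}]
Take the expansion from Lemma~\ref{lem:basis}, and fix $k$ and $r$. We claim that $Q$ modulo $m$ is invariant if and only if $c_\phi\equiv0\pmod m$ for every wide $\phi$.

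If this condition holds, then $Q$ is congruent modulo $m$ to the sum of its narrow terms. That sum is invariant by Theorem~\ref{thm:upper}.

Conversely, suppose that $Q$ modulo $m$ is invariant. Then $T(Q)\equiv0\pmod m$ for every test $T$. Let $\phi$ be a wide query in the expansion. Theorem~\ref{thm:lower} gives a test $T$ with $T(\prim_\phi)=1$ that vanishes on the other wide terms. It vanishes on the narrow terms by Theorem~\ref{thm:upper}. Hence $c_\phi=T(Q)\equiv0\pmod m$.

For finite $r$, the claim is Theorem~\ref{thm:rank}. For $r=\infty$, Lemma~\ref{lem:ew} shows that the wide minimal queries are those with $\sew(\phi)>k$. This gives Theorem~\ref{thm:main}.
\end{proof}

From now on $r=\infty$.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
In (a), the upper bound follows from Lemmas~\ref{lem:ew} and~\ref{lem:interpolation}. The lower bound follows from Theorem~\ref{thm:main}, since $c_\phi=|\Aut(\phi)|$.

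For (b), let $\pi\in\Aut(\psi)$ have order $p$. The answers that $\pi$ does not fix fall into orbits of size $p$. Hence $\ans_\psi\equiv\ans_{\psi/\langle\pi\rangle}\pmod p$, and every step preserves the count modulo $p$. If a loop appears over graphs, this residue is always zero. Otherwise the process stops, because each step decreases the number of free variables. By Cauchy's theorem, $p\nmid|\Aut(\psi)|$ for the final query $\psi$, so (a) applies to it.
\end{proof}

\subsection{Differences of Answer Counts}

Call a function \emph{additive} if its value on a disjoint union is the sum of its values on the parts. If $\phi$ is minimal and connected and has a free variable, then $\ans_\phi$ and $\prim_\phi$ are additive, because the image of every homomorphism lies in one part.

\begin{observation}\label{obs:pair}
For every test $T$ there are structures $G\cong_kG'$ such that $T(f)=f(G)-f(G')$ for all additive $f$.
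\end{observation}
\begin{proof}
By exchanging $G_i$ and $G_i'$ where necessary, we may assume that all coefficients $\lambda_i$ of $T$ are non-negative. Let $G$ be the disjoint union of $\lambda_i$ copies of each $G_i$, and define $G'$ in the same way from the $G_i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The queries are wide by Lemma~\ref{lem:ew}. Apply Theorem~\ref{thm:lower} and then Observation~\ref{obs:pair}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
For (a), Theorem~\ref{thm:upper} shows that every difference lies in $d_k\Z$. Conversely, every element of $d_k\Z$ has the form $\sum_\psi c_\psi n_\psi$, where the sum is over the wide terms and $n_\psi\in\Z$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, this number equals $T(\ans_\phi)$ for some test $T$. Now apply Observation~\ref{obs:pair}.

In (b), the dimension is at most $\sew(\phi)$ by Corollary~\ref{cor:single}(a) with $m=0$. For the lower bound we may assume that $k=\sew(\phi)-1$ is non-negative. Since $\ans_\phi=\prim_\phi$, Theorem~\ref{thm:free} gives $G\cong_kG'$ with $n_0+1$ and $n_0$ answers, for some $n_0$. The set of values of $\ans_\phi$ is closed under addition and contains these two consecutive integers. It therefore contains every sufficiently large integer. Choose a large $n$ with $g(n)\neq g(n+1)$, and a structure $Z$ with $n-n_0$ answers. Then $G\sqcup Z\cong_kG'\sqcup Z$, and $g\circ\ans_\phi$ separates these structures.
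\end{proof}

\subsection{Star Queries and Dominating Sets}

\begin{proof}[Proof of Corollary~\ref{cor:stars}]
Grouping the answers to $\sigma_s$ by their images gives
\[
\ans_{\sigma_s}=\sum_{j=1}^s\surj(s,j)\,\prim_{\sigma_j}.
\]
Since $\sew(\sigma_j)=j$, the first statement of (a) follows from Theorem~\ref{thm:main}. If $s\geq p$, identifying the variables of a $p$-cycle turns $\sigma_s$ into $\sigma_{s-(p-1)}$. Repeating this ends at the star with $1+((s-1)\bmod(p-1))$ free variables. Corollary~\ref{cor:single}(b) gives the second statement.

For (b) we use the relation between stars and dominating sets from~\cite{GGR}. A set of vertices fails to dominate $G$ exactly when it has a common neighbour in the complement $\overline G$. So the number of dominating sets of size $s$ in $G$ is
\[
\binom{|V(G)|}{s}-\prim_{\sigma_s}(\overline G).
\]
WL-equivalent graphs have equally many vertices, and by (I) complementation preserves $\cong_k$ for every $k$. Theorem~\ref{thm:upper} now shows that the dimension is at most $s$. Theorem~\ref{thm:free}, applied to $\sigma_s$ with $k=s-1$ and followed by complementation, realises every integer as a difference. The difference $1$ gives the lower bound for all $m\geq2$.
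\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AF} I.~Adler and E.~Fluck. Monotonicity of the cops and robber game for bounded depth treewidth. In \emph{MFCS}, 2024.

\bibitem{RCR} P.~Aivasiliotis, H.~Chen, A.~G\"obel, M.~Lanzinger, M.~Roth and M.~Schneider. Homomorphism indistinguishability beyond graphs: Relational Weisfeiler--Leman and hypertree width. arXiv:2607.07934, 2026.

\bibitem{BCDI} M.~Bl\"aser, R.~Curticapean, J.~D\"orfler and C.~Ikenmeyer. Which graph motif parameters count? arXiv:2507.12244, 2025.

\bibitem{BDP} S.~Brinke, A.~Dawar and B.~Pago. Weighted homomorphism counts and semiring semantics: What makes a count count? arXiv:2612.39923, 2026.

\bibitem{CFI} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.

\bibitem{CM} H.~Chen and S.~Mengel. Counting answers to existential positive queries: A complexity classification. In \emph{PODS}, 2016.

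\bibitem{CDM} R.~Curticapean, H.~Dell and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. In \emph{STOC}, 2017.

\bibitem{DJR} A.~Dawar, T.~Jakl and L.~Reggio. Lov\'asz-type theorems and game comonads. In \emph{LICS}, 2021.

\bibitem{DR} A.~Dawar and D.~Richerby. The power of counting logics on restricted classes of finite structures. In \emph{CSL}, 2007.

\bibitem{DW} A.~Dawar and G.~Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451, 2020.

\bibitem{DGR} H.~Dell, M.~Grohe and G.~Rattan. Lov\'asz meets Weisfeiler and Leman. In \emph{ICALP}, 2018.

\bibitem{DRW} H.~Dell, M.~Roth and P.~Wellnitz. Counting answers to existential questions. In \emph{ICALP}, 2019. Full version: arXiv:1902.04960.

\bibitem{Dvorak} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J.~Graph Theory}, 64(4):330--342, 2010.

\bibitem{FSS} E.~Fluck, T.~Seppelt and G.~L.~Spitzer. Going deep and going wide: Counting logic and homomorphism indistinguishability over graphs of bounded treedepth and treewidth. In \emph{CSL}, 2024.

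\bibitem{GGR} A.~G\"obel, L.~A.~Goldberg and M.~Roth. The Weisfeiler-Leman dimension of conjunctive queries. In \emph{PODS}, 2024. Numbering follows arXiv:2310.19006, version of March 2024.

\bibitem{LB} M.~Lanzinger and P.~Barcel\'o. On the power of the Weisfeiler-Leman test for graph motif parameters. arXiv:2309.17053, 2023.

\bibitem{LPS} M.~Lichter, B.~Pago and T.~Seppelt. Limitations of game comonads via homomorphism indistinguishability. arXiv:2308.05693, 2023.

\bibitem{MR} N.~Metropolis and G.-C.~Rota. Witt vectors and the algebra of necklaces. \emph{Adv.\ Math.}, 50:95--125, 1983.

\bibitem{Morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L.~Hamilton, J.~E.~Lenssen, G.~Rattan and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem{Neuen} D.~Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.

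\bibitem{PRSSV} N.~Peyerimhoff, M.~Roth, J.~Schmitt, J.~Stix and A.~Vdovina. Parameterized (modular) counting and Cayley graph expanders. arXiv:2104.14596, 2021.

\bibitem{Roberson} D.~E.~Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

\bibitem{Seppelt} T.~Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. In \emph{MFCS}, 2023.

\bibitem{ST} P.~D.~Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{J.~Combin.\ Theory Ser.~B}, 58(1):22--33, 1993.

\end{thebibliography}
\end{document}
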